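# Reinforcement over Two-Way Ties: The Approximability of Actionable Attitude in Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The actionable attitude of a seed set is the expected number of exposures that a cascade delivers to individuals who are already influenced. This function is not submodular. We ask how well it can be maximized when ties are mutual, and we determine the answer up to an absolute constant. Consider an undirected network whose edge probabilities are at least $p$, and suppose that the best $k$ seeds achieve $\lambda k$. We present an algorithm that achieves $\Omega(k\min\{\lambda,\,p(1+\lambda^2)\})$. We prove that, under the Small-Set Expansion Hypothesis, this is optimal for every $p$ and $\lambda$. The best approximation ratio is thus $\Theta(p)$, whatever the size and degrees of the network. The hardest instances have about one reinforcement per seed, and the ratio of our algorithm approaches $1-1/\mathrm e$ as $p\lambda$ grows. The algorithm rests on a two-arm inequality from percolation theory, and the hardness result on lifts of a nearly critical network. We also show that the guarantee previously stated for this problem is incorrect.

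## I. Introduction

A person who hears a message from several friends may hold it more firmly than one who hears it once. Fu, Padmanabhan, Kumar, Basu, Dorius and Pavan [1] model this by counting exposures in the Independent Cascade model. They call a node's count its *attitude*. Discarding each node's first exposure leaves the *actionable attitude*, which measures reinforcement alone.

Total attitude is submodular, but actionable attitude is not: two seeds that reinforce nobody on their own may reinforce many people together. The example in [1] uses one-way ties, along which two cascades meet without either being able to reach the other's source. Friendship and co-authorship ties are mutual, and there the route by which two cascades meet also connects their seeds. This suggests a question. *How much can seeds complement one another in an undirected network, and how well can actionable attitude be maximized there?*

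Our first contribution is a structural answer. On an undirected network with edge probabilities at least $p$, we find a coverage function $g$ such that the actionable attitude $f$ satisfies
$$g(S)\le f(S)\le g(S)+2|S|+\sqrt{|S|\,g(S)/p}.$$
The square-root term is necessary. The inequality leads to an algorithm whose guarantee depends on neither the size nor the degrees of the network.

Our second contribution is a matching hardness theorem. Write $\lambda$ for the optimum per seed. Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio attainable in polynomial time is as follows.

| Optimum per seed | $\lambda\le p$ | $p\le\lambda\le1$ | $1\le\lambda\le1/p$ | $\lambda\ge1/p$ |
|---|---|---|---|---|
| Best ratio | $\Theta(1)$ | $\Theta(p/\lambda)$ | $\Theta(p\lambda)$ | $\Theta(1)$ |

For directed networks no constant ratio is possible under the same assumptions, even with $p=1$ and bounded degrees. We have not optimized constants, and the hardness theorem for undirected networks has content only for small $p$.

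## II. Related Work

Kempe, Kleinberg and Tardos [2] proved that expected influence is submodular, so the greedy algorithm [3] applies to it. Khanna and Lucier [4] showed that greedy does slightly better on undirected networks.

For actionable attitude, Section VI of [1] states the guarantee $(1-1/\mathrm e)\mathrm{OPT}-(k-1)\Delta$, where $\Delta$ is the expected maximum degree. We give a counterexample in Section V. We know of no other worst-case guarantee for the problem.

The closest algorithmic work is by Wang, Yang, Pei and Chen [5], who maximize the weight of edges with both ends influenced. They reduce Densest $k$-Subgraph to their problem, and they obtain a submodular lower bound by keeping the edges whose ends are reached from a common seed. Our function $g$ uses this idea. Their guarantee comes from the sandwich method [6] and is data dependent. We bound the loss in advance and show that the bound is optimal.

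The interaction between seeds turns out to be a sum of two-arm probabilities. Expressing such a sum through fluctuations of clusters is the idea of Aizenman, Kesten and Newman [7]. It was developed by Gandolfi, Grimmett and Russo [8], Cerf [9] and Hutchcroft [10], [11], for lattices and transitive graphs. Lemma 1 adapts it to an arbitrary finite network and seed set.

Our reduction starts from a theorem of Raghavendra, Steurer and Tulsiani [12] on the hypothesis of [13]. It uses a variant of random lifts [14]. We also use a standard spectral bound for sparse graphs [15], and the product bound on activation probabilities that follows from Harris's inequality, as in [16].

## III. Preliminaries

An *undirected network* is a simple graph $G=(V,E)$ with $n$ nodes, $m$ edges and a probability $p_e$ on each edge. It is a *$p$-network* if all $p_e\ge p$. Each edge stands for two opposite arcs, and each arc is independently *live* with the probability of its edge. Let $P$ be the symmetric matrix of these probabilities, and let $\deg_p(v)=\sum_{e\ni v}p_e$.

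**Definition 1 (Attitude [1]).** Given seeds $S$, a node is *influenced* if it is reachable from $S$ along live arcs. An arc is *activated* if it is live and its tail is influenced. The attitude $\mathtt{Att}_v$ is $\mathbf 1_S(v)$ plus the number of activated arcs into $v$. Let $\sigma_{\mathtt{Att}}(S)=\sum_v\mathbb E[\mathtt{Att}_v]$, and let $\sigma(S)$ be the expected number of influenced nodes. The *actionable attitude* is
$$f(S)=\sigma_{\mathtt{Att}}(S)-\sigma(S)=\sum_v\mathbb E[(\mathtt{Att}_v-1)_+].$$

The function $f$ is monotone. Let $u(v)$ be the probability that $v$ is influenced. This event does not depend on the arcs leaving $v$, so
$$\sigma_{\mathtt{Att}}(S)=|S|+\sum_v\deg_p(v)u(v),\qquad f(S)=|S|+\sum_v(\deg_p(v)-1)u(v).\tag{1}$$

For the hardness results, a weighted graph $H$ is a symmetric probability distribution on ordered pairs of vertices. Its marginal is $\mu$, and $\Phi(A)=H(A,\bar A)/\mu(A)$. SSEH [13] asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish two cases: some set of measure $\delta$ has $\Phi\le\eta$, or all such sets have $\Phi\ge1-\eta$.

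Let $\Gamma_\varrho(x)$ be the probability that two $\varrho$-correlated standard Gaussians both exceed the level that each exceeds with probability $x$.

**Theorem 1 ([12, Theorem 3.5]).** *Assume SSEH. For all sufficiently small $\kappa>0$, all $q\in\mathbb N$ and all $\gamma>0$, it is NP-hard to distinguish:*

- *Yes: some $A$ has $\mu(A)=1/q$ and $\Phi(A)\le2\kappa$.*
- *No: every $A$ has $H(A,A)\le\Gamma_{1-\kappa/2}(\mu(A))+\gamma$.*

Gaussian hypercontractivity gives $\Gamma_\varrho(x)\le x^{2/(1+\varrho)}$. Hence $\Gamma_{1-\kappa/2}(x)\le x^{1+\kappa/4}$.

## IV. Modeling Actionable Attitude by Percolation

In bond percolation, each edge is *open* ($\omega_e=1$) independently with probability $p_e$. Let $C_x$ be the open cluster of $x$, and let $\mathcal C_S$ be the set of clusters that meet $S$.

A search from $S$ for the influenced nodes needs to examine only one arc of each edge. The influenced set therefore has the same law as $\bigcup\mathcal C_S$, and we may compute (1) in the percolation model.

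### A. Properties of Actionable Attitude

We first show that strong mutual ties restore submodularity.

**Theorem 2.** *If $p\ge2/3$, then $f$ is submodular on every connected $p$-network with at least four nodes. This fails for every $0<p<2/3$.*

*Proof.* Write $f(x|S)=f(S\cup\{x\})-f(S)$. For distinct $x,y\notin S$, (1) gives
$$f(x|S)-f(x|S\cup\{y\})=\mathbb E\Big[\mathbf 1\{y\in C_x,\ C_x\cap S=\emptyset\}\sum_{v\in C_x}(\deg_p(v)-1)\Big].$$
Let $p\ge2/3$. A connected set $C\ne V$ has degree sum at least $2|C|-1$, so its inner sum is at least $(|C|-2)/3$. This is nonnegative when $x,y\in C$. For $C=V$, the inner sum is at least $(n-4)/3\ge0$.

For $p<2/3$, take a path $x,y,z,z'$ with probabilities $p$, and let $S=\{z\}$. The difference is $p(1-p)(3p-2)<0$. ∎

For smaller $p$ we isolate the part of $f$ that is not submodular. For a cluster $C$, let

- $o(C)$ be its number of open edges, and $\operatorname{cyc}(C)=o(C)-|C|+1\ge0$;
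- $p(C)$ be the sum of $p_e$ over all edges with both ends in $C$;
- $w(C)$ be the sum of $p_e$ over all edges with at least one end in $C$.

Let $N_e\in\{0,1,2\}$ be the number of clusters in $\mathcal C_S$ that contain an end of $e$.

**Definition 2.** The *internal reinforcement* and the *interaction* of $S$ are
$$g(S)=\mathbb E\sum_{C\in\mathcal C_S}\big(p(C)+\operatorname{cyc}(C)\big),\qquad B(S)=\sum_ep_e\Pr[N_e=2].$$
We also write $\operatorname{Op}(S)=\mathbb E\sum_{C\in\mathcal C_S}o(C)$.

The function $g$ is an average of weighted coverage functions, so it is monotone and submodular. In a $p$-network we have $p(C)\ge p\cdot o(C)$, and hence
$$\operatorname{Op}(S)\le g(S)/p.\tag{2}$$

**Theorem 3.** *On every undirected network, $f(S)=g(S)+B(S)+|S|-\mathbb E|\mathcal C_S|$. In particular $f\ge g$, with equality on singletons.*

*Proof.* The event $\{N_e\ge1\}$ does not depend on $\omega_e$. Thus
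$$\operatorname{Op}(S)=\sum_ep_e\Pr[N_e\ge1].\tag{3}$$
Also $\sum_{C\in\mathcal C_S}w(C)=\sum_ep_eN_e$. Subtracting,
$$B(S)=\mathbb E\sum_{C\in\mathcal C_S}\big(w(C)-o(C)\big).\tag{4}$$
Since $\sum_{v\in C}\deg_p(v)=w(C)+p(C)$, equations (1) and (4) give
$$f(S)=|S|+B(S)+\mathbb E\sum_{C\in\mathcal C_S}\big(p(C)+o(C)-|C|\big).$$
Now substitute $o(C)-|C|=\operatorname{cyc}(C)-1$. ∎

### B. Bounding the Interaction

Equation (4) says that seeds interact only to the extent that their clusters have fewer open edges than expected. This deficit is of square-root order.

**Lemma 1.** *On every undirected network, $B(S)\le|S|+\sqrt{|S|\operatorname{Op}(S)}$.*

*Proof.* Fix $\theta\in(0,1)$ and put $\Lambda(C)=(1-\theta)^{o(C)}\mathrm e^{\theta w(C)}$. Explore $C_x$ one edge at a time. This reveals exactly the edges touching $C_x$, and $\Lambda(C_x)$ is the product of $(1-\theta)^{\omega_e}\mathrm e^{\theta p_e}$ over those edges. Each factor has conditional mean $(1-\theta p_e)\mathrm e^{\theta p_e}\le1$. Therefore $\mathbb E\Lambda(C_x)\le1$.

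Put $s=\theta/(1-\theta)$, so that $1/\theta=1+1/s$. We have $-\ln(1-\theta)/\theta\le1+s/2$ and $\ln\Lambda\le\Lambda/\mathrm e$. Hence
$$w(C)-o(C)\le\frac s2\,o(C)+\Big(1+\frac1s\Big)\frac{\Lambda(C)}{\mathrm e}.$$
Sum over $\mathcal C_S$ and use $\sum_{C\in\mathcal C_S}\Lambda(C)\le\sum_{x\in S}\Lambda(C_x)$. By (4),
$$B(S)\le\frac s2\operatorname{Op}(S)+\Big(1+\frac1s\Big)\frac{|S|}{\mathrm e}.$$
The infimum of the right side over $s>0$ is $|S|/\mathrm e+\sqrt{2|S|\operatorname{Op}(S)/\mathrm e}$. ∎

Theorem 3, Lemma 1 and (2) give our structural result.

**Theorem 4.** *On every $p$-network,*
$$g(S)\le f(S)\le g(S)+2|S|+\sqrt{|S|\,g(S)/p}.$$

## V. Actionable Attitude Maximization Problem

**Problem 1.** Given a network and a budget $k\ge1$, find $S$ with $|S|\le k$ that maximizes $f(S)$. We write $\mathrm{OPT}$ for the optimum.

Before giving the algorithm, we examine directed networks. Take two complete binary trees of depth $h$, directed away from their roots $x$ and $y$, and identify their leaves in pairs. Set all probabilities to $1$. All degrees are at most $3$ and every singleton has value $0$, but $f(\{x,y\})=2^h$. So $f$ is not $\Delta$-approximately submodular, contrary to [1, Section VI].

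Now add a disjoint directed triangle. With $k=2$, greedy puts both seeds in the triangle and obtains $2$, while $\mathrm{OPT}\ge2^h$. This refutes the guarantee stated there. The same construction shows that no other algorithm is likely to meet it.

**Theorem 5.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all constants $\alpha,C>0$, no polynomial-time algorithm achieves $\alpha\,\mathrm{OPT}-Ck$ on directed networks, even with all probabilities $1$ and all degrees at most $3$.*

*Proof.* Take an instance $(J,k)$ of Densest $k$-Subgraph whose optimum is $\ell\ge1$ edges. Create $R=\lceil2(C+1)k/\alpha\rceil$ sinks for each edge of $J$. For each non-isolated vertex $i$, create an out-directed binary tree whose leaves are the sinks of the edges at $i$. Seeding roots shows that $\mathrm{OPT}\ge R\ell$.

Only sinks have two incoming arcs. So for any $S$, the vertices whose trees contain a non-leaf seed span at least $(f(S)-k)/R$ edges. The algorithm would thus find $k$ vertices spanning at least $\alpha\ell/2$ edges. Under our assumptions Densest $k$-Subgraph has no constant-factor approximation [13]. ∎

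We return to $p$-networks. Isolated nodes contribute nothing and can be deleted. If $k\ge n$, then $V$ is optimal, so assume $k<n$.

**Algorithm 1** (input: a $p$-network, $k$, $\varepsilon\in(0,1/10]$ and $\delta\in(0,1)$)

1. Put $\eta=\varepsilon p^2/2$. Draw $\lceil2m^2\eta^{-2}\ln(2(n+1)^k/\delta)\rceil$ percolation samples, and let $\hat g$ be the empirical version of $g$.
2. Let $S_1$ be the greedy set of $k$ nodes for $\hat g$.
3. Start with $S_2=\emptyset$. While $|S_2|\le k-2$, add both ends of an edge not yet contained in $S_2$.
4. Return $S_1$ if $\hat g(S_1)>p(k-1)$, and $S_2$ otherwise.

**Theorem 6.** *Algorithm 1 runs in time polynomial in $n$, $1/p$, $1/\varepsilon$ and $\log(1/\delta)$. Let $\lambda=\mathrm{OPT}/k$. With probability at least $1-\delta$, its output $S$ satisfies both*
$$f(S)\ge\Big(1-\frac1{\mathrm e}-\varepsilon\Big)\Big(\mathrm{OPT}-2k-\sqrt{k\,\mathrm{OPT}/p}\Big)\tag{5}$$
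*and*
$$f(S)\ge\frac k{51}\min\{\lambda,\ p(1+\lambda^2)\}\ge\frac p{51}\,\mathrm{OPT}.\tag{6}$$

*Proof.* Each sample value lies in $[0,2m]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|\hat g-g|\le\eta$ on all sets of size at most $k$. Assume this holds.

The set $S_2$ spans at least $(k-1)/2$ edges. Every live arc between two seeds is a reinforcement, so $f(S_2)\ge p(k-1)$. Since $f\ge g$, the output satisfies
$$f(S)\ge\max\{\hat g(S_1),\ p(k-1)\}-\eta.\tag{7}$$
Let $g^*=\max_{|T|\le k}g(T)$. An end of any edge shows that $g^*\ge p^2$. Greedy achieves a $1-1/\mathrm e$ fraction of the maximum of $\hat g$ [3], so (7) gives
$$f(S)\ge(1-1/\mathrm e-\varepsilon)g^*\ge g^*/2.$$
By Theorem 4, $g^*\le\mathrm{OPT}\le g^*+2k+\sqrt{kg^*/p}$. This proves (5).

For (6) we consider three cases.

*Case 1: $k=1$.* Then $g^*=\mathrm{OPT}$ by Theorem 3.

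*Case 2: $k\ge2$ and $\lambda\le4$.* By (7), $f(S)\ge pk/3\ge p(1+\lambda^2)k/51$.

*Case 3: $\lambda>4$.* Put $y=g^*/k$. Then $y+\sqrt{y/p}\ge\lambda-2\ge\lambda/2$. So either $y\ge\lambda/4$, or $y\ge p\lambda^2/16\ge p(1+\lambda^2)/17$. Now use $f(S)\ge yk/2$. ∎

Since $\sqrt{k\,\mathrm{OPT}/p}\le\varepsilon\,\mathrm{OPT}+k/(4\varepsilon p)$, the output also has value at least $(1-1/\mathrm e-2\varepsilon)\mathrm{OPT}-O(k/(\varepsilon p))$.

## VI. From Guarantee to Threshold

We now show that (6) is optimal for all $p$ and $\lambda$. In the hard networks, a seed starts about $b$ branches, and each branch survives for about $b$ generations. If the branches of different seeds stay in a common region, they collide about $b$ times per seed. If they disperse, little remains except messages echoed to the sender, about $pb^2$ per seed.

### A. The Networks

Fix $p$ and an integer $b\ge4$ with $pb\le2^{-14}$. All edges have probability $p$. Put
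$$d=\Big\lfloor\frac{1-1/b}{p}\Big\rfloor,\qquad r=\Big\lfloor\frac1{4pb}\Big\rfloor,\qquad\rho=1-\frac1{2b}.$$
Then $1-2/b\le pd\le1-1/b$, $\ d+1\le1/p$, and $1/8\le prb\le1/4$.

**Definition 3.** The *template* $F$ consists of $b^2$ disjoint cliques of $d+1$ *relays* each, together with $r$ *hubs*. In each clique, $r$ relays are designated as *ports*. Every hub is adjacent to every port.

A *lift* of $F$ over a finite set $\Omega$ has node set $V(F)\times\Omega$. For each edge $e=(a,a')$ of $F$, oriented arbitrarily, it uses a permutation $\pi_e$ of $\Omega$ to join $(a,x)$ to $(a',\pi_e(x))$. Nodes inherit their types from $F$.

On any lift, let $\psi$ equal $b$ on hubs, $2$ on ports and $1$ on the other relays. The values of $P\psi$ on these three types are
$$2prb^2\le\frac b2,\qquad p(d+r-1)+prb\le\frac54,\qquad p(d+r)\le1-\frac3{4b}.$$
Thus $P\psi\le\rho\psi$. It follows that $\|P\|\le\rho$ and $\deg_p\le\psi\le b$, and that for every $S$ and $j\ge0$,
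$$\sum_z(P^j\mathbf 1_S)(z)\deg_p(z)\le\rho^jb|S|.\tag{8}$$
A union bound over walks gives $u\le\sum_jP^j\mathbf 1_S$. So (1) and (8) imply
$$\sigma_{\mathtt{Att}}(\{x\})\le1+2b^2\le3b^2\quad\text{for every node }x.\tag{9}$$

### B. Confined Cascades Collide

We begin with a lower bound on $f$ in terms of activation probabilities.

**Lemma 2.** *If all edge probabilities equal $p\le1/2$, then $\sum_{v\notin S}u(v)^2\le6f(S)$.*

*Proof.* Put $c(v)=\mathbb E[(\mathtt{Att}_v-1)_+]$. For $v\notin S$ we have $c(v)=(Pu)(v)-u(v)$. Such a node is uninfluenced exactly when no arc into it is activated. Activation of an arc is an increasing event, so Harris's inequality gives
$$1-u(v)\ge\prod_{v'\sim v}(1-p\,u(v'))\ge(1-p)^{\sum_{v'\sim v}u(v')}\ge\mathrm e^{-(1+p)(Pu)(v)}.$$
Taking logarithms, $u(v)+u(v)^2/2\le(1+p)(Pu)(v)$. That is,
$$u(v)^2\le2c(v)+2p(Pu)(v).$$
Finally, $\sum_vc(v)=f(S)$. By (3), (2) and Theorem 3, $\sum_v(Pu)(v)\le2\operatorname{Op}(S)\le2f(S)/p$. ∎

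**Lemma 3.** *Suppose $A\subseteq\Omega$ is nonempty and $|\pi_e(A)\setminus A|\le|A|/(2b)$ for every edge $e$ of $F$. Then $S=\{\text{hubs}\}\times A$ satisfies $f(S)\ge10^{-7}b|S|$.*

*Proof.* Let $U=\{\text{relays}\}\times A$. Then $|U|=b^2(d+1)|S|/r\le8b^3|S|$. Let $Q$ and $h$ be the restrictions of $P$ and $P\mathbf 1_S$ to $U$. With $c$ as in Lemma 2, on $U$ we have
$$u=Pu-c\ge h+Qu-c.$$
Iterate this $b$ times and sum over $U$. The symmetric matrix $Q$ has row sums at most $1$, so
$$\sum_{v\in U}u(v)\ge\sum_{j=0}^{b-1}\mathbf 1^{\top}Q^jh-b\,f(S).\tag{10}$$

The term $\mathbf 1^\top Q^jh$ is $p^{j+1}$ times the number of walks that start in $S$ and make $j+1$ steps in $U$. In $F$ there are $r\cdot rb^2d^j$ walks that start at a hub and make $j+1$ steps among relays. Each has $|A|$ lifts starting in $S$, and these lifts occupy distinct nodes at every step.

The hypothesis also holds for $\pi_e^{-1}$, since $\pi_e$ is a bijection. So at most $|A|/(2b)$ of these lifts leave $V(F)\times A$ for the first time at any given step. As $j+1\le b$, at least half of them never leave. Using $(pd)^j\ge(1-2/b)^b\ge1/16$, we get
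$$\mathbf 1^\top Q^jh\ge\tfrac12\,prb^2(pd)^j|S|\ge b|S|/256.$$

By Cauchy–Schwarz and Lemma 2, the left side of (10) is at most $\sqrt{48b^3|S|f(S)}$. With $y=f(S)/(b|S|)$, inequality (10) now gives $1/256\le y+\sqrt{48y}$. Hence $y\ge10^{-7}$. ∎

### C. Dispersed Cascades Only Echo

**Lemma 4.** *On every undirected network,*
$$f(S)\le\sum_{\ell\ge1}\ell\,\mathbf 1_S^\top P^\ell\mathbf 1_S+\sum_{j\ge0}\sum_{\ell\ge2}\ell\sum_z(P^j\mathbf 1_S)(z)\,(P^\ell)_{zz}.$$

*Proof.* Given the live arcs, choose a forest of live arcs that spans the influenced nodes and is directed away from its root set $S$. Then $f(S)$ is the expected number of activated arcs outside the forest. Let $(v,v')$ be such an arc.

Suppose $v$ and $v'$ lie in different trees. Go down from the root to $v$, cross to $v'$, and go up to the other root. This is a walk from $S$ to $S$ of some length $\ell$, with the crossing step marked. The walk and the mark determine $(v,v')$, and they specify $\ell$ distinct arcs that must be live. By symmetry of $P$, a union bound gives the first sum.

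Otherwise, let $z$ be the lowest common ancestor of $v$ and $v'$. Take the tree path to $z$, of length $j$. Follow it by the closed walk down to $v$, across to $v'$ and up to $z$, of length $\ell\ge2$, with the crossing step marked. These data determine $(v,v')$ and specify $j+\ell$ distinct live arcs. This gives the second sum. ∎

Fix $L\ge1$, depending only on $p$ and $b$, such that
$$\sum_{j\ge0,\ \ell\ge2,\ j+\ell>L}\ell\rho^{j+\ell-2}\le p.$$
A graph is *$\tau$-degenerate* if its nodes can be ordered so that each has at most $\tau$ later neighbors. If its maximum degree is $D$, its adjacency matrix then has norm at most $2\sqrt{\tau D}$. Indeed, that matrix is the sum of a matrix with row sums at most $\tau$ and column sums at most $D$, and the transpose of this matrix.

**Lemma 5.** *In a lift of $F$, suppose that the set $T$ of nodes within distance $L$ of $S$ induces a $\tau$-degenerate graph, where $1\le\tau\le1/(64p)$. Then $f(S)\le26\,pb(\tau+b)|S|$.*

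*Proof.* Let $P_T$ be the restriction of $P$ to $T$. All degrees are at most $b/p$, so $\|P_T\|^2\le4p\tau b$.

We also have $\|P_T\|\le1/2$. The edges between relays contribute at most $2p\sqrt{\tau d}\le1/4$ to the norm. The edges between hubs and ports form a bipartite graph with degrees at most $rb^2$ and $r$ on its two sides, so they contribute at most $prb\le1/4$.

Consider the first sum in Lemma 4.

- The term $\ell=1$ is at most $2p\tau|S|$.
- For $2\le\ell\le L$ the walks stay in $T$, so $\mathbf 1_S^\top P^\ell\mathbf 1_S\le4p\tau b\,2^{2-\ell}|S|$. Since $\sum_{\ell\ge2}\ell\,2^{2-\ell}=6$, these terms total at most $24p\tau b|S|$.
- The terms with $\ell>L$ total at most $p|S|$, because $\|P\|\le\rho$.

For the second sum, note that column $z$ of $P$ has squared norm $p\deg_p(z)$.

- If $j+\ell\le L$, the walks stay in $T$, so $(P^\ell)_{zz}\le p\deg_p(z)2^{2-\ell}$ for every $z$ that contributes. By (8), these terms total at most $12pb^2|S|$.
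- For the other terms use $(P^\ell)_{zz}\le p\deg_p(z)\rho^{\ell-2}$. By (8) and the choice of $L$, they total at most $p^2b|S|\le p|S|$.

Adding the five bounds proves the lemma. ∎

These lemmas already show, with no complexity assumption, that no submodular lower bound improves on Theorem 4.

**Theorem 7.** *For all $p$ and $b$ as above, there are a network with all probabilities $p$ and a nonempty set $S$ with the following properties. We have $f(S)\ge10^{-7}b|S|$, while every nonnegative submodular $g'\le f$ has $g'(S)\le52pb^2|S|$.*

*Proof.* Every finite graph has finite lifts of arbitrarily large girth, by residual finiteness of free groups. Take a lift of $F$ with girth greater than $2L+1$, and apply Lemma 3 with $A=\Omega$. Lemma 5 with $\tau=1$ gives $f(\{x\})\le52pb^2$ for every $x$. Finally, $g'$ is subadditive. ∎

For $1\ll b\ll1/p$, this set has $f(S)=\Omega(\sqrt{|S|g(S)/p})$, and both $g(S)$ and $|S|$ are negligible compared with $f(S)$.

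### D. Hardness

We first restate Theorem 1 in terms of permutations.

**Lemma 6.** *Assume SSEH. Let $\kappa>0$ be sufficiently small, $q\ge2$ and $\gamma>0$. Given a set $\Omega$ of $N\ge q$ points, a partition of $\Omega$ into blocks and a permutation $\pi$, it is NP-hard to distinguish:*

- *Yes: some union of blocks $A$ has $N/(2q)\le|A|\le2N/q$ and $|\pi(A)\setminus A|\le3\kappa|A|$.*
- *No: every union of blocks $A$ has $|\pi(A)\cap A|/N\le(|A|/N)^{1+\kappa/4}+\gamma$.*

*Proof.* Take $H$ from Theorem 1, with $\gamma/2$ in place of $\gamma$, and let $I$ be its vertex set. Put $n_{ij}=\lfloor H(i,j)|I|^2/\xi\rfloor$ for a small constant $\xi>0$. Let $\Omega=\{(i,j,s):1\le s\le n_{ij}\}$, with blocks given by the first coordinate, and let $\pi(i,j,s)=(j,i,s)$.

The distribution $(n_{ij}/N)$ is within $O(\xi)$ of $H$ in total variation. So both cases follow when $\xi$ is small in terms of $\kappa$, $q$ and $\gamma$. ∎

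Given such an instance, form a *random lift* of $F$ by taking $\pi_e=\phi_e\circ\pi\circ\chi_e$. Here all the $\phi_e$ and $\chi_e$ are independent uniformly random permutations that preserve every block. Put
$$\kappa=\frac1{6b},\qquad t=\frac{20}\kappa=120b,\qquad\nu_1=\frac1{4\mathrm e|E(F)|^t}.$$

**Lemma 7.** *Let $0<\nu_0\le1$ and $\gamma\le\nu_0^2$. In the No case, with probability at least $2/3$, every node set $T$ of the random lift with $\nu_0N\le|T|\le\nu_1N$ spans fewer than $t|T|$ edges.*

*Proof.* For $Z\subseteq\Omega$ put $Y_Z=\sum_e|\pi_e(Z)\cap Z|$. The projection of $T$ to $\Omega$ lies in some $Z$ with $|Z|=|T|$, and then $T$ spans at most $Y_Z$ edges. So it suffices to bound $Y_Z$.

Fix $Z$ of size $s=\nu N$ with $\nu_0\le\nu\le\nu_1$. Let $a(x)$ be the fraction of the block of $x$ that lies in $Z$, so that $\sum_xa(x)=s$. Put $\zeta=\nu^{\kappa/10}$. The set $\{a>\zeta\}$ is a union of blocks of size at most $s/\zeta$. Since $(1-\kappa/10)(1+\kappa/4)\ge1+\kappa/10$, the No case gives
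$$\sum_xa(x)\,a(\pi(x))\le N\big((\nu/\zeta)^{1+\kappa/4}+\gamma\big)+2\zeta s\le4\zeta s.$$

The variable $Y_Z$ counts pairs $(e,x)$ with $x\in\chi_e(Z)$ and $\pi(x)\in\phi_e^{-1}(Z)$. These random sets are independent, and within each block they are sampled uniformly without replacement. So any given distinct pairs are all counted with probability at most the product of their values $a(x)a(\pi(x))$. Therefore
$$\Pr[Y_Z\ge ts]\le\frac{(4|E(F)|\zeta s)^{ts}}{(ts)!}\le\Big(\frac{4\mathrm e|E(F)|\zeta}{t}\Big)^{ts}\le\big(|E(F)|^t\nu^2\big)^s.$$
There are at most $(\mathrm e/\nu)^s$ sets $Z$ of size $s$. The total failure probability is thus at most $\sum_{s\ge1}4^{-s}=1/3$. ∎

**Theorem 8.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ with the following property. Fix a rational $p\in(0,1]$ and $\lambda>0$ with $Cp(1+\lambda^2)<\lambda$. Then no randomized polynomial-time algorithm distinguishes*
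$$\mathrm{OPT}\ge\lambda k\qquad\text{from}\qquad\mathrm{OPT}\le Cp(1+\lambda^2)k$$
*on undirected networks in which every edge has probability $p$.*

*Proof.* Let $b_0\ge4$ be an integer such that Lemma 6 applies to all $\kappa\le1/(6b_0)$. Put $b=\max\{b_0,\lceil10^8\lambda\rceil\}$. If $C$ is large enough, then $6300b^2\le C(1+\lambda^2)$, and the hypothesis on $p$ implies $pb\le2^{-14}$.

Every ball of radius $L$ in a lift has at most $M=(1+b/p)^L$ nodes. Choose, in this order,
$$q=\lceil3rM/\nu_1\rceil,\qquad\nu_0=\frac p{3b^2Mq},\qquad\gamma=\nu_0^2.$$
All of these are constants. Given an instance of Lemma 6, output the random lift with budget $k=\lceil2rN/q\rceil$. Note that $N/q\le k\le3rN/q$.

*Yes case.* Every $\phi_e$ and $\chi_e$ preserves $A$, so $|\pi_e(A)\setminus A|\le3\kappa|A|=|A|/(2b)$. The set $S$ of Lemma 3 has $k/6\le|S|\le k$. Hence $\mathrm{OPT}\ge10^{-8}bk\ge\lambda k$.

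*No case.* Suppose that the conclusion of Lemma 7 holds, and let $|S|\le k$. The set $T$ of nodes within distance $L$ of $S$ has size at most $Mk\le\nu_1N$. In the graph induced by $T$, repeatedly delete nodes of degree at most $2t$, and let $T_0$ be what remains. If $T_0$ is nonempty, it spans more than $t|T_0|$ edges. Hence $|T_0|<\nu_0N$. The graph on $T\setminus T_0$ is $2t$-degenerate, and $2t=240b\le1/(64p)$.

Let $S'$ consist of the seeds at distance more than $L$ from $T_0$. Lemma 5 applies to $S'$ with $\tau=240b$, and $|S\setminus S'|\le M\nu_0N$. Since $\sigma$ is monotone and $\sigma_{\mathtt{Att}}$ is subadditive, (9) gives
$$f(S)\le f(S')+3b^2|S\setminus S'|\le26\cdot241\,pb^2k+pk\le6300\,pb^2k\le Cp(1+\lambda^2)k.$$

Yes instances are thus always mapped correctly, and No instances with probability at least $2/3$. A distinguishing algorithm would put NP in BPP. ∎

The value of a given seed set can be estimated by simulation, so Theorem 8 also limits algorithms that output seeds. When its hypothesis on $p$ and $\lambda$ fails, (6) is already within a constant factor of $\lambda k$. Combining Theorems 6 and 8, we obtain the following.

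**Theorem 9.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On $p$-networks with $\mathrm{OPT}\ge\lambda k$, the largest actionable attitude that can be guaranteed in randomized polynomial time is*
$$\Theta\big(k\min\{\lambda,\ p(1+\lambda^2)\}\big),$$
*with constants independent of $p$ and $\lambda$.*

Taking $\lambda=1$ shows that the best approximation ratio is $\Theta(p)$. Taking $\lambda$ to be a small constant times $1/p$ shows that, as $p\to0$, any guarantee with a constant leading factor must lose $\Omega(k/p)$ additively. This matches (5).

## VII. Conclusion

On undirected networks, seeds complement one another only through fluctuations in the number of open edges in their clusters. This gives a coverage function within a square-root term of actionable attitude. Under SSEH, maximizing that function, with a simple fallback for small optima, is optimal up to a constant throughout the range of parameters.

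Three questions remain. We do not know the sharp constants in Theorem 9, or whether SSEH can be replaced by $\mathrm P\ne\mathrm{NP}$. Our arguments also use the symmetry of the probabilities, so they do not cover the choice $1/\text{indegree}$ used in some experiments of [1].
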